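\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\runin}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf On Almost Sure Prediction under Dominance:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a measure $\rho$ give every word of length $n$ at least $c_n$ times
the probability that it has under a measure $\mu$. Ryabko and Hutter
proved that if $\sum_n(\log c_n^{-1})^2/n^2<\infty$, then the time
average of the Kullback--Leibler divergence between the forecasts of
$\mu$ and $\rho$ tends to zero $\mu$-almost surely. We prove this in a
few lines and without martingales, by bounding the average by the tail
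of a series with finite expectation. The argument needs only the weaker
condition $\sum_n(\log c_n^{-1})/n^2<\infty$. As a separate supplement we
determine exactly which decreasing coefficients guarantee the
conclusion. In particular, $\log c_n^{-1}=o(n)$ does not.
\end{abstract}

\tableofcontents

\section{Introduction}

A source with unknown law $\mu$ emits letters $x_1,x_2,\dots$ from a
finite alphabet. Before each letter, a forecaster announces a
distribution for it, obtained by conditioning a measure $\rho$ on the
past. One would like a condition on $\rho$ and $\mu$, involving neither
independence nor stationarity, under which these forecasts become
accurate.

The classical condition is $\rho\ge c\mu$ for a constant $c>0$, which a
countable Bayes mixture satisfies for each of its components.
Solomonoff's argument \cite{Sol78} (see also \cite{BR88,Hut05}) then
bounds the expected sum of all the Kullback--Leibler (KL) errors by
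$\log c^{-1}$. A nonnegative series with finite expectation converges
almost surely, so the errors tend to zero. Ryabko and Hutter \cite{RH06}
allowed the constant to depend on the length of the word:
\begin{equation}\label{eq:dom}
  \rho(x_1,\dots,x_n)\;\ge\;c_n\,\mu(x_1,\dots,x_n).
\end{equation}
This covers, for instance, Laplace's rule against all Bernoulli sources,
with $c_n=1/(n+1)$. The individual errors need no longer vanish, but
their main theorem \cite[Thm.~6]{RH06} says that the time averages do,
almost surely, in both KL divergence and absolute distance, provided that
\begin{equation}\label{eq:square}
  \sum_{n=1}^\infty\frac{(\log c_n^{-1})^2}{n^2}\;<\;\infty .
\end{equation}
Later accounts of this work are \cite{RH08} and the last chapter of
\cite{Rya20}.

\runin{The proof}
The argument in \cite{RH06}, which is the only proof of the theorem we
have found in the literature, compares the cumulative KL error with the
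log-likelihood ratio along the observed sequence. Their difference is a
martingale, whose increments are split by a truncation. One part is
handled by the martingale strong law of large numbers, which is the
origin of the square in (\ref{eq:square}). The other needs Doob's
convergence theorem and an estimate of conditional tails.

We show that the comparison can be omitted altogether. The cumulative KL
error $D_n$ is nondecreasing in $n$, so $D_n/n$ is at most the $n$th tail
of the series $\sum_m D_m/m^2$, and Solomonoff's bound shows that this
series has finite expectation. The only limit theorem involved is
monotone convergence. Both ingredients are old. The expectation bound is
the calculation behind \cite[Thm.~5]{RH06}, and the tail estimate is a
form of Kronecker's lemma for nonnegative terms. Our contribution is to
notice that together they already give the almost sure theorem.

They also remove the square from (\ref{eq:square}), which admits
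$\log c_n^{-1}$ of order $n/\log^2 n$, compared with the example
$\sqrt n/\log n$ in \cite{RH06}. The condition without the square is
printed in a summary table of \cite{RH06}, but the theorem and the proof
given there assume (\ref{eq:square}).

\runin{The question of subexponential coefficients}
Ryabko and Hutter asked whether $\log c_n^{-1}=o(n)$ is already enough.
For absolute distance a positive answer follows from work of Lehrer and
Smorodinsky \cite{LS96}; see \cite[Ch.~3]{Lei16}. For KL divergence we
show that the answer is negative, and that the boundary lies at
$n/\log\log n$. This part is related to the concentration bounds of
Lattimore, Hutter and Sunehag \cite{LHS13} for a constant coefficient.
The short proof does not depend on it.

\runin{Contents}
Section~\ref{sec:def} fixes notation and recalls, with proof, an
elementary inequality between distances. Section~\ref{sec:main} proves
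the theorem of Ryabko and Hutter; a reader interested only in that proof
can stop there. Section~\ref{sec:exact} gives the exact condition on the
coefficients, Section~\ref{sec:misc} collects some remarks, and
Section~\ref{sec:concl} concludes.

\section{Notation and Definitions}\label{sec:def}

Throughout, $\X$ is a finite alphabet and $\mu,\rho$ are probability
measures on $\X^\infty$. We write $x_{1:n}=x_1\dots x_n$ and
$x_{<t}=x_{1:t-1}$. Logarithms are natural and $0\log(0/q)=0$. The
expectation $\E$ and the abbreviation a.s.\ refer to $\mu$, and $\E^t$ is
conditional expectation given $x_{<t}$.

Random variables are considered only on words of positive
$\mu$-probability. Under (\ref{eq:dom}) such words also have positive
$\rho$-probability, so the forecasts
\[
  p_t(x)=\mu(x_t=x\,|\,x_{<t}),\qquad q_t(x)=\rho(x_t=x\,|\,x_{<t})
\]
are defined, and $p_t(x)>0$ implies $q_t(x)>0$. We compare them by
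\begin{itemize}
\item[$(d)$] the KL divergence
  $d_t=\sum_{x}p_t(x)\log\bigl(p_t(x)/q_t(x)\bigr)$,
\item[$(a)$] the absolute distance $a_t=\sum_x|p_t(x)-q_t(x)|$,
\item[$(h)$] the squared Hellinger distance
  $h_t=\sum_x\bigl(\sqrt{p_t(x)}-\sqrt{q_t(x)}\bigr)^2$.
\end{itemize}
Each of these takes finitely many values, all finite. Put
\[
  D_n=\sum_{t=1}^n d_t,\qquad \bar d_n=\frac{D_n}{n},\qquad
  \bar a_n=\frac1n\sum_{t=1}^n a_t .
\]

\begin{definition}[Prediction on average]
The measure $\rho$ predicts $\mu$ in average KL divergence when
$\bar d_n\to0$ a.s., and in average absolute distance when
$\bar a_n\to0$ a.s.
\end{definition}

The first property implies the second by the following standard weak form
of Pinsker's inequality.

\begin{lemma}[\boldmath $a^2\le4d$]\label{lem:ad}
We have $a_t^2\le4h_t\le4d_t$. In particular, $d_t\ge0$ and
$\bar a_n^2\le4\bar d_n$.
\end{lemma}

\begin{proof}
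By Cauchy--Schwarz,
$a_t^2\le h_t\sum_x(\sqrt{p_t}+\sqrt{q_t})^2\le4h_t$. The inequality
$-\log u\ge1-u$ with $u=\sqrt{q_t/p_t}$ gives
$d_t\ge2-2\sum_x\sqrt{p_tq_t}=h_t$. Finally,
$\bar a_n^2\le\frac1n\sum_{t\le n}a_t^2$ by convexity.
\end{proof}

\section{Dominance and Almost Sure Prediction}\label{sec:main}

\begin{definition}[Dominance \cite{RH06}]
If (\ref{eq:dom}) holds for all $n$ and all words of length $n$, with
constants $c_n>0$, then $\rho$ is said to dominate $\mu$ with
coefficients $c_n$. We write $b_n=\log c_n^{-1}$.
\end{definition}

Summing (\ref{eq:dom}) over all words of length $n$ shows that $b_n\ge0$.

\begin{theorem}[\boldmath $\bar d\to0$ and $\bar a\to0$]\label{th:main}
Let $\rho$ dominate $\mu$ with coefficients $c_n$ such that
\begin{equation}\label{eq:sum}
  \sum_{n=1}^\infty\frac{b_n}{n^2}\;<\;\infty .
\end{equation}
Then $\bar d_n\to0$ and $\bar a_n\to0$ almost surely.
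\end{theorem}

Since $b_n\le1+b_n^2$, condition (\ref{eq:square}) implies
(\ref{eq:sum}). Thus the statement contains \cite[Thm.~6]{RH06} in full.
The coefficients need not be monotone.

\begin{proof}
By definition $d_t=\E^t\log\bigl(p_t(x_t)/q_t(x_t)\bigr)$, so
\begin{equation}\label{eq:mean}
  \E D_n\;=\;\E\log\prod_{t=1}^n\frac{p_t(x_t)}{q_t(x_t)}
  \;=\;\E\log\frac{\mu(x_{1:n})}{\rho(x_{1:n})}\;\le\;b_n .
\end{equation}
By (\ref{eq:sum}) and monotone convergence, the nonnegative series
$\sum_m D_m/m^2$ has finite expectation, and hence converges a.s. Now
$D_m\ge D_n\ge0$ for $m\ge n$, because $d_t\ge0$, and
$\sum_{m\ge n}m^{-2}\ge\int_n^\infty u^{-2}\,du=1/n$. Therefore
\begin{equation}\label{eq:tail}
  0\;\le\;\bar d_n\;=\;\frac{D_n}{n}
  \;\le\;\sum_{m\ge n}\frac{D_m}{m^2}\;\longrightarrow\;0
  \qquad\text{a.s.}
\end{equation}
Since $\bar a_n^2\le4\bar d_n$, also $\bar a_n\to0$ a.s.
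\end{proof}

\section{The Exact Condition on Decreasing Coefficients}\label{sec:exact}

We next ask how far (\ref{eq:sum}) is from being necessary. In this
section $1>c_1\ge c_2\ge\dots>0$. The answer is given by the condition
\begin{equation}\label{eq:exact}
  \sum_{k=0}^\infty\exp\bigl(-\eps\,2^k/b_{2^k}\bigr)\;<\;\infty
  \qquad\text{for every }\eps>0,
\end{equation}
which resembles Prokhorov's criterion for the strong law of large
numbers. It holds if $b_n=o(n/\log\log n)$, since the terms are then
eventually below $k^{-2}$. It fails for $b_n=n/\log\log(n+16)$, where the
terms are $k^{-\eps+o(1)}$.

For sufficiency we need a tail bound on $D_n$. The one below is a variant
of the bound obtained with stopping times in \cite[Sec.~3]{LHS13}. Let
$Z_t=\rho(x_{1:t})/\mu(x_{1:t})$, with $Z_0=1$. We use Doob's theorem
that a nonnegative supermartingale converges a.s.\ to a finite limit, and
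so is a.s.\ bounded.

\begin{theorem}[\boldmath $\bar d\to0$ under the exact condition]
\label{th:exact}
If $\rho$ dominates $\mu$ with coefficients satisfying (\ref{eq:exact}),
then $\bar d_n\to0$ almost surely.
\end{theorem}

\begin{proof}
Since $\E^tZ_t\le Z_{t-1}$, the variable $C=\sup_{t\ge0}\log Z_t\ge0$ is
a.s.\ finite. Fix $n$, and for $0\le t\le n$ put $V_t=2b_n+\log Z_t$.
Dominance gives $V_t\ge2b_n-b_t\ge b_n>0$ for $t\ge1$, and $V_0=2b_n$.
Moreover
\[
  \E^tV_t\;=\;V_{t-1}-d_t\;\le\;V_{t-1}\exp(-d_t/V_{t-1}).
\]
As $d_t/V_{t-1}$ is a function of $x_{<t}$, the process
$V_t\exp\bigl(\sum_{s\le t}d_s/V_{s-1}\bigr)$, $0\le t\le n$, is a
supermartingale. With $S_n=\sum_{t\le n}d_t/V_{t-1}$ we get
$b_n\E e^{S_n}\le\E V_ne^{S_n}\le2b_n$, and Markov's inequality gives
\[
  \mu\bigl(S_n>\eps n/b_n\bigr)\;\le\;2\exp(-\eps n/b_n).
\]
By (\ref{eq:exact}) and the Borel--Cantelli lemma, applied for each
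rational $\eps>0$, we have $b_nS_n/n\to0$ a.s.\ along $n=2^k$. Since
\[
  D_n\;\le\;(2b_n+C)S_n\;\le\;(2+C/b_1)\,b_nS_n,
\]
it follows that $\bar d_{2^k}\to0$ a.s. Finally,
$\bar d_n\le2\bar d_{2^k}$ for $2^{k-1}<n\le2^k$.
\end{proof}

For the converse we let $\rho$ badly underestimate a rare letter. The KL
error grows at every step at which this letter might occur, whereas the
ratio $\mu/\rho$ grows only when it does occur. The lower bound in
\cite[Sec.~3]{LHS13} exploits a similar effect.

\begin{proposition}[\boldmath $\bar d\not\to0$]\label{prop:no}
If (\ref{eq:exact}) fails, there are measures $\mu$ and $\rho$ on
$\{0,1\}^\infty$ such that $\rho$ dominates $\mu$ with coefficients $c_n$
and $\limsup_n\bar d_n>0$ almost surely.
\end{proposition}

\begin{proof}
Choose $0<\delta\le1$ such that the series in (\ref{eq:exact}) diverges
for $\eps=8\delta$. Put $\beta_0=b_1$ and $\beta_k=b_{2^k}-b_{2^{k-1}}$
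for $k\ge1$. Let $r_k=\exp(-2\delta\,2^k/\beta_k)<1$, with $r_k=0$ if
$\beta_k=0$, and let $K=\{k:\beta_k\ge2\}$.

We first check that $\sum_{k\in K}r_k=\infty$. Since
$b_{2^k}=\sum_{i=0}^k\beta_{k-i}$ and $\sum_{i\ge0}(i+1)2^{-i}=4$, for
each $k$ there is an $i\le k$ with $\beta_{k-i}\ge(i+1)2^{-i}b_{2^k}/4$.
For this $i$ we have $\exp(-8\delta\,2^k/b_{2^k})\le r_{k-i}^{\,i+1}$.
Summing over $k$ gives
\[
  \infty\;=\;\sum_{j\ge0}\sum_{i\ge0}r_j^{\,i+1}
  \;=\;\sum_{j\ge0}\frac{r_j}{1-r_j},
\]
and hence $\sum_jr_j=\infty$. For $j\notin K$ we have
$r_j\le\exp(-\delta2^j)$, so those terms have a finite sum.

Now divide time into the blocks $I_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$,
and make the blocks independent under both measures. Put
$\pi_k=\delta/\beta_k\le1/2$ for $k\in K$, and $\pi_k=0$ otherwise. As
long as no 1 has occurred in $I_k$, the next letter of the block is 1
with probability $\pi_k$ under $\mu$, and with probability
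$\pi_ke^{-\beta_k}$ under $\rho$. After a 1, both measures fill the rest
of the block with zeros.

A zero does not increase the ratio $\mu(x_{1:n})/\rho(x_{1:n})$, and the
single possible 1 in $I_k$ multiplies it by $e^{\beta_k}$. For $n\in I_k$
the logarithm of the ratio is thus at most
$\beta_0+\dots+\beta_k=b_{2^k}\le b_n$. This is the required dominance.

For $k\in K$ let $A_k$ be the event that $I_k$ contains only zeros. Since
$1-u\ge e^{-2u}$ on $[0,1/2]$, we have
$\mu(A_k)=(1-\pi_k)^{2^k}\ge r_k$. These events are independent, so by
the second Borel--Cantelli lemma infinitely many of them occur a.s. On
$A_k$, every $t\in I_k$ satisfies
\[
  d_t\;\ge\;\pi_k\beta_k+(1-\pi_k)\log(1-\pi_k)
  \;\ge\;\pi_k(\beta_k-1)\;\ge\;\delta/2,
\]
where we used $u\log u\ge u-1$. Hence $\bar d_n\ge\delta/4$ at
$n=2^{k+1}-1$.
\end{proof}

The table shows which conditions on decreasing coefficients guarantee
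almost sure convergence. Its lower right entry is the known result
recalled in the next section.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
                              & $\bar d_n$ & $\bar a_n$ \\\hline
  $\sum_n b_n/n^2<\infty$     & $+$ & $+$ \\\hline
  $b_n=o(n/\log\log n)$       & $+$ & $+$ \\\hline
  $b_n=o(n)$                  & $-$ & $+$ \\\hline
\end{tabular}
\end{center}

\section{Miscellaneous}\label{sec:misc}

\runin{Dominance in expectation}
The proof of Theorem~\ref{th:main} uses the size of the coefficients only
in the last step of (\ref{eq:mean}). Its conclusion therefore holds
whenever
\[
  \sum_{n=1}^\infty\frac1{n^2}\,
  \E\log\frac{\mu(x_{1:n})}{\rho(x_{1:n})}\;<\;\infty .
\]
This hypothesis survives the replacement of $\rho$ by
$\frac12(\rho+\chi)$ for any probability measure $\chi$, because each
expectation grows by at most $\log2$.

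\runin{Speed of convergence}
Let $w_n>0$ increase to infinity. With the weights $1/w_m-1/w_{m+1}$ in
place of $1/m^2$, the proof of Theorem~\ref{th:main} gives $D_n/w_n\to0$
a.s.\ whenever $\sum_mb_m(1/w_m-1/w_{m+1})<\infty$. For polynomially
decreasing coefficients this yields
$\bar d_n=o\bigl((\log n)^{1+\eps}/n\bigr)$ a.s.\ for every $\eps>0$.

\runin{Absolute distance}
That $b_n=o(n)$ implies $\bar a_n\to0$ a.s.\ follows from \cite{LS96}. It
can also be seen directly from the Hellinger supermartingale used by Vovk
\cite{Vov87,Vov07}. We have
\[
  \E^t\sqrt{Z_t}\;=\;(1-h_t/2)\sqrt{Z_{t-1}}
  \;\le\;e^{-h_t/2}\sqrt{Z_{t-1}},
\]
so $\sqrt{Z_n}\exp\bigl(\frac12\sum_{t\le n}h_t\bigr)$ is a nonnegative
supermartingale, and is a.s.\ bounded. Since $Z_n\ge c_n$, we get
$\sum_{t\le n}h_t\le b_n+O(1)$ a.s., and Lemma~\ref{lem:ad} gives
$\bar a_n^2\le4b_n/n+O(1/n)$.

\section{Outlook and Conclusion}\label{sec:concl}

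The almost sure prediction theorem of Ryabko and Hutter reduces to the
two displays (\ref{eq:mean}) and (\ref{eq:tail}): the cumulative KL error
has small expectation, and it never decreases. Martingale arguments enter
only when one wants to go beyond (\ref{eq:sum}), and for decreasing
coefficients (\ref{eq:exact}) says exactly how far one can go. That
criterion concerns all pairs of measures with the given coefficients. A
particular $\rho$ may predict a particular $\mu$ without dominating it in
this way, and the problem of characterizing such pairs, raised in
\cite{RH06}, is not addressed here.

\end{document}
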